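# Profit-Maximizing Multicast Pricing with Arbitrary Edge Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehta, Shenker and Vazirani showed how to approximate the profit-maximizing posted prices on an $n$-user multicast tree in time polynomial in $n$ and $\log(1/\epsilon)$, provided that utilities are uniform or exponential and every path from the root is cheap. We give algorithms for arbitrary trees and edge costs. For histogram distributions, which include the uniform ones, we come within an additive $\epsilon$ of the maximum expected profit in time polynomial in the input length and $\log(1/\epsilon)$. For uniform distributions we also approximate the optimal prices themselves. The time is then also polynomial in $\log(1/\rho)$, where $\rho$ is the distance of the cost scale from a set of at most $2n$ critical values. Removing this dependence would put the square-root-sum problem in P. For exponential distributions of mean 1, we approximate the optimal prices in $O(n^3\log(n/\epsilon))$ expected real operations when all costs are multiplied by a single random factor, uniform in $[1,2]$.

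## 1 Introduction

A provider at the root of a tree posts one price to each of $n$ users. The users have independent utilities with known distributions, and each buys if her utility is at least her price. The provider pays for the subtree that reaches the buyers and wants to maximize expected profit.

This problem is due to Mehta, Shenker and Vazirani [MSV03], whose numbering we cite. They observed that optimal prices are a fixed point of coordinate ascent. They proved that this iteration, SIMPLE-ITERATIONS, comes within $\epsilon$ of the optimal prices in time $\mathrm{poly}(n,\log(1/\epsilon))$ in two cases:

- Utilities are exponential with rate $\lambda$, edge costs are equal, and every root path costs less than $1/\lambda$ (their Theorem 4).
- Utilities are uniform on $[0,1]$, and every root path costs at most $2\kappa-1$ for a constant $\kappa<1$ (their Theorem 5).

In both cases the cost of reaching any user is below the scale of one user's utility. This excludes a natural use of multicast, in which many users share a link that none could pay for alone. The authors asked whether the iteration works in general and, if not, whether another fast method does.

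The iteration can fail just beyond their hypothesis. Put $n$ users, uniform on $[0,1]$, behind one edge of cost 1, and make all other edges free. Started from infinite prices, the iteration stops with every price at 1 and profit 0. Pricing everyone at $1/2$ earns more than $n/4-1$.

We know of no later work that removes the cost restrictions, but several general results are relevant. The profit turns out to be supermodular, so the discretization methods of Bach [Bac19] and of Axelrod, Liu and Sidford [ALS20] apply to Lipschitz instances. Their running times are polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. Del Pia and Khajavirad [DK26] solve box-constrained quadratic programs on forests exactly, by showing that the value functions have few quadratic pieces. They also show that quartics are NP-hard even on a path. Our dynamic program has a similar outline, but the objective has degree up to $n$, its interaction graph may be complete, and its value functions need not be piecewise polynomial.

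**Results:** The following hold for every tree and all nonnegative edge costs.

1. For histogram distributions, which may differ between users, we find prices within an additive $\epsilon$ of the maximum profit in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 5). This is a worst-case bound in the bit model.
2. For uniform distributions, we approximate the optimal prices in time polynomial in the input length, $\log(1/\epsilon)$ and $\log(1/\rho)$. Here $\rho$ is the distance of the cost scale from at most $2n$ critical values (Theorem 6). Under the hypothesis of [MSV03] one can take $\rho=1-\kappa$. A bound free of $\rho$, for users with arbitrary rational intervals, would solve the square-root-sum problem in polynomial time (Proposition 7).
3. For exponential distributions of mean 1, we approximate the optimal prices in $O(n^3\log(n/\epsilon))$ expected real operations, when the costs are scaled by one uniformly random factor in $[1,2]$ (Theorem 8). Under the hypothesis of [MSV03] the same bound holds without randomness. We do not obtain such a worst-case bound for all exponential instances.

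The first result rests on one structural fact. As a cost parameter grows, the optimum changes form only linearly many times, and in between it is a power series with nonnegative coefficients. The proof combines Topkis's monotonicity argument [Top78] with the standard iteration for least fixed points of monotone polynomial systems [EY09, EKL10]. The third result uses grid refinement in the spirit of [HS90], analyzed under a bounded-density perturbation as in smoothed analysis [ST04, BV06].

Section 2 puts the profit in closed form. Section 3 develops the method, and Section 4 applies it to the three families of distributions. The results of Section 4 are proved in the appendices.

## 2 The Expected Profit Maximization Problem

Each of the $n$ non-root nodes holds one user. Let $T_v$ be the set of users in the subtree at $v$, and let $c_v\ge0$ be the cost of the edge above $v$. Put $C=1+\sum_v c_v$. User $i$ accepts price $p_i$ if $u_i\ge p_i$. An infinite price means that no offer is made.

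We use the rejection probabilities $x_i=\Pr[u_i<p_i]$ as variables, and write $Q_S(x)=\prod_{i\in S}x_i$. The edge above $v$ is used unless everyone in $T_v$ rejects. So the expected cost is
$$K(x)=\sum_v c_v\bigl(1-Q_{T_v}(x)\bigr).$$

For $y\in[0,1)$ let $\pi_i(y)=\max\{p\ge0:\Pr[u_i<p]\le y\}$ and $R_i(y)=(1-y)\pi_i(y)$. Let $R_i(1)=0$. For all distributions considered here, $R_i$ is upper semicontinuous on $[0,1]$. When all edge costs are multiplied by a *scale* $t\ge0$, define
$$\Pi_t(x)=\sum_iR_i(x_i)-tK(x),\qquad V(t)=\max_{x\in[0,1]^n}\Pi_t(x).$$
The function $V$ is convex and nonnegative.

The value $V(t)$ is the maximum expected profit. Indeed, a price with rejection probability $x_i$ brings revenue at most $R_i(x_i)$. Conversely, if $x_i<1$, a suitable lottery between the price $\pi_i(x_i)$ and no offer has rejection probability $x_i$ and revenue $R_i(x_i)$. The profit is affine in each user's lottery, so we can replace the lotteries one at a time by their better outcomes. Thus any $x$ yields prices earning at least $\Pi_t(x)$.

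For the uniform distribution on $[l_i,h_i]$ we keep prices in that interval, so $p_i=l_i+(h_i-l_i)x_i$. For the exponential distribution of mean $\mu_i$ we have $p_i=-\mu_i\ln(1-x_i)$.

**Definition 1** *A vector $x$ is $\eta$-optimal for $t$ if $\Pi_t(x)\ge V(t)-\eta$. A price vector $p$ is an $\epsilon$-approximation of $p^*$ if $|p_i-p_i^*|\le\epsilon$ for all $i$.*

**Definition 2** *A histogram is a finite mixture of point masses and uniform distributions on bounded intervals of $[0,\infty)$, with rational data.*

For a histogram, finitely many rational *breakpoints*, including 0 and 1, cut $[0,1)$ into half-open *pieces* on which $\pi_i$ is affine. On each piece, $R_i(y)=-\alpha y^2+\beta y+\text{const}$ with $\alpha\ge0$. We write $N$ for the total number of pieces over all users, and $B$ for the bit length of the input.

The marginal cost of user $i$ is
$$m_i(x)=\sum_{v:\,i\in T_v}c_v\,Q_{T_v\setminus\{i\}}(x).$$
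If $x^*$ is optimal for $t$, then $x_i^*$ maximizes $R_i(y)+t\,m_i(x^*)y$. This is the fixed point condition of [MSV03]. It gives $p_i^*=\mu_i+t\,m_i(x^*)$ for exponential utilities, and $p_i^*=\min\{1,(1+t\,m_i(x^*))/2\}$ for utilities uniform on $[0,1]$.

Finally, let $\Phi$ be a sum of univariate functions and a multilinear polynomial with nonnegative coefficients. The polynomial has nonnegative mixed partial derivatives on $[0,1]^n$, so $\Phi$ is supermodular:
$$\Phi(x\vee y)+\Phi(x\wedge y)\ge\Phi(x)+\Phi(y).\tag{1}$$
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. In particular, (1) holds for $\Pi_t$.

## 3 A Value Function Method

### 3.1 Groups and Their Values

We assemble the tree from the leaves up. Start with each user as a *group* without edges. At node $v$, *join* user $v$ to the finished groups of its children, one at a time, and then *add* the edge above $v$. At the root, join the finished groups of its children. This creates $3n-1$ groups.

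For a group $S$, let $\Pi_S$ be the expected revenue from its users minus the expected cost of its edges. Let $Q_S$ be the probability that all its users reject. Define
$$G_S(a)=\max_x\ \bigl(\Pi_S(x)+aQ_S(x)\bigr),\qquad a\ge0.$$
This function is convex, nondecreasing and 1-Lipschitz. The last group has $G_S(0)=V(1)$. If $S'$ is obtained from $S$ by adding an edge of cost $c$, then
$$G_{S'}(a)=G_S(a+c)-c.\tag{2}$$

**Lemma 1** *Let $S$ be the join of groups 1 and 2. Fix $a\ge0$ and put*
$$f(q)=G_2(aq)+\min_{0\le b\le a}\bigl(G_1(b)-bq\bigr).$$
*Then $G_S(a)=\max_{0\le q\le1}f(q)$. Moreover, suppose $y$ attains $G_2(aq)$ up to a loss $\eta_2$, and $x$ attains $G_1(aQ_2(y))$ up to a loss $\eta_1$. Then $(x,y)$ has value at least $f(q)-\eta_1-\eta_2$ in the problem defining $G_S(a)$.*

**Proof:** Put $b=aQ_2(y)\in[0,a]$. The value of $(x,y)$ is
$$\Pi_1(x)+bQ_1(x)+\Pi_2(y)\ \ge\ G_1(b)-\eta_1+G_2(aq)-bq-\eta_2 .$$
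This proves the second claim, and hence $G_S(a)\ge f(q)$ for all $q$.

Conversely, let $(x,y)$ be optimal and take $q=Q_1(x)$. Then $G_1(b)-bq\ge\Pi_1(x)$ for every $b$, and $G_2(aq)\ge\Pi_2(y)+aqQ_2(y)$. So $f(q)\ge G_S(a)$. $\square$

**Lemma 2** *Suppose each $x_i$ is restricted to a sorted finite menu, with known values of $R_i$, and the menus have total size $L$. Then $\Pi_t$ can be maximized exactly in $O(nL)$ arithmetic operations.*

**Proof:** Absorb $t$ into the costs. Each $G_S$ is now an upper envelope of lines. Store the lines that attain it on an interval of positive length. Let their slopes be $Q_0<Q_1<\cdots$, and let line $j$ attain the envelope on the closed interval $A_j$. The sets $I_j=\{aQ_j:a\in A_j\}$ are pairwise disjoint intervals, in increasing order.

Single users and added edges take time linear in the list length. For a join, use primes for the second list and fix $a$. In an optimal pair of solutions, we can replace first one and then the other by a stored line without loss. So some pair $(j,k)$ of stored lines is optimal. Optimality forces $aQ'_k\in A_j$ and $aQ_j\in A'_k$. Hence $aQ_jQ'_k\in I_j\cap I'_k$.

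Merging the two lists of intervals finds all intersecting pairs, with both indices nondecreasing. Their number is less than the sum of the list lengths, and their slopes $Q_jQ_k'$ are nondecreasing. A linear scan therefore gives the new envelope. Every list has length at most $L$, and back pointers recover a maximizer. $\square$

### 3.2 Least Optima as Fixed Points

Let the users have histogram distributions. Let $P_0,P_1$ be multilinear polynomials with nonnegative coefficients, and for $a\ge0$ put
$$\Phi_a(x)=\sum_iR_i(x_i)+P_0(x)+aP_1(x),\qquad G(a)=\max_x\Phi_a(x).$$
The set of maximizers is compact, and by (1) it is closed under $\wedge$. So it has a least element $x(a)$.

The *state* of user $i$ is the breakpoint, or the open interval between consecutive breakpoints, that contains $x_i(a)$. Call $a$ *critical* if some user's state is not constant near $a$.

**Lemma 3** *There are at most $2N$ critical values. If $[a_0,a_0+s_0]$ contains none of them, then there are $g_j\ge0$ such that*
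$$G(a_0+s)=G(a_0)+\sum_{j\ge1}g_js^j\qquad(0\le s\le s_0).$$

**Proof:** Let $a<a'$, $x=x(a)$ and $x'=x(a')$. Since $P_1$ is nondecreasing, (1) gives
$$0\le\Phi_{a'}(x')-\Phi_{a'}(x\vee x')\le\Phi_a(x')-\Phi_a(x\vee x')\le\Phi_a(x\wedge x')-\Phi_a(x).$$
So $x\wedge x'$ maximizes $\Phi_a$, and therefore $x\le x'$. A user with $k$ pieces has $2k+1$ states and moves through them in order. This bounds the number of critical values by $2N$.

On $[a_0,a_0+s_0]$ all states are constant. Call a user *free* if her state is an open interval, and write $R_i(y)=-\alpha_iy^2+\beta_iy+\text{const}$ there. We have $\alpha_i>0$. Otherwise $\Phi_a$ would be affine in $x_i$ near an interior maximum, and we could lower $x_i$ at no loss. The free coordinates of $x(a)$ satisfy the stationarity equations
$$2\alpha_ix_i=\beta_i+\partial_iP_0(x)+a\,\partial_iP_1(x).$$

Substitute $a=a_0+s$ and $x=x(a_0)+z$, where $z$ is supported on the free users. The equations become $z=H(z,s)$, where $H$ is a polynomial map with nonnegative coefficients and no constant term. One nonnegative solution is $z^*(s)=x(a_0+s)-x(a_0)$.

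Define $z^{(0)}=0$ and $z^{(k+1)}=H(z^{(k)},s)$. By induction, the coordinates of $z^{(k)}$ are polynomials in $s$ whose coefficients are nonnegative and nondecreasing in $k$. Also $z^{(k)}(s)\le z^*(s)$ on $[0,s_0]$. By monotone convergence, the limit $z^\infty(s)$ is given on $[0,s_0]$ by power series with nonnegative coefficients. It solves $z=H(z,s)$.

We claim that $z^\infty=z^*$. The point $y=x(a_0)+z^\infty(s)$ lies between $x(a_0)$ and $x(a_0+s)$, so it has the same states. Consider
$$\psi(\theta)=\Phi_{a_0+s}\bigl(y+\theta(x(a_0+s)-y)\bigr),\qquad 0\le\theta\le1.$$
This is a quadratic plus a polynomial with nonnegative coefficients, so $\psi'$ is convex. Both endpoints are stationary, so $\psi'(0)=\psi'(1)=0$. Thus $\psi'\le0$ and $\psi(0)\ge\psi(1)$. Hence $y$ is a maximizer, and it must equal the least one. This proves the claim.

It follows that $P_1(x(a_0+s))$ is a power series in $s$ with nonnegative coefficients. It is also a subgradient of the convex function $G$ at $a_0+s$. Integrating completes the proof. $\square$

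### 3.3 From Profit to Prices

A vector with nearly optimal profit can be far from the optimum. The next lemma rules this out when the vector is nearly optimal at two nearby scales.

**Lemma 4** *Let $0<\delta\le t$. Suppose $x$ is $\gamma$-optimal for both $t-\delta$ and $t+\delta$, and $x^*$ is optimal for $t$. Then for every $i$:*

*(a) $x_i^*\,|m_i(x)-m_i(x^*)|\le\gamma/\delta$.*

*(b) If each user $j$ is uniform on an interval $[l_j,h_j]$, the corresponding prices satisfy $|p_i-p_i^*|^2\le4(h_i-l_i)\,t\gamma/\delta$.*

**Proof:** Put $\underline x=x\wedge x^*$ and $\overline x=x\vee x^*$. By (1),
$$\gamma\ge\Pi_{t+\delta}(\overline x)-\Pi_{t+\delta}(x)\ge\Pi_{t+\delta}(x^*)-\Pi_{t+\delta}(\underline x),$$
$$\gamma\ge\Pi_{t-\delta}(\underline x)-\Pi_{t-\delta}(x)\ge\Pi_{t-\delta}(x^*)-\Pi_{t-\delta}(\overline x).$$
Since $K$ is nonincreasing, these inequalities say that for both $y=\underline x$ and $y=\overline x$,
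$$V(t)-\Pi_t(y)+\delta\,|K(y)-K(x^*)|\le\gamma.\tag{3}$$

(a) Keeping only the edges above user $i$ gives
$$K(x^*)-K(\overline x)\ge x_i^*\bigl(m_i(\overline x)-m_i(x^*)\bigr),\qquad K(\underline x)-K(x^*)\ge x_i^*\bigl(m_i(x^*)-m_i(\underline x)\bigr).$$
Since $m_i(\underline x)\le m_i(x)\le m_i(\overline x)$, the claim follows from (3).

(b) Let $y\in\{\underline x,\overline x\}$, and let $z$ be the midpoint of $y$ and $x^*$. The revenue at $z$ exceeds the average of the revenues at $y$ and $x^*$ by
$$D=\tfrac14\sum_j(h_j-l_j)(y_j-x_j^*)^2.$$
The cost $K(z)$ lies between $K(y)$ and $K(x^*)$, so it exceeds their average by at most $\gamma/(2\delta)$. Hence
$$V(t)\ge\Pi_t(z)\ge V(t)-\frac\gamma2+D-\frac{t\gamma}{2\delta},$$
and $D\le t\gamma/\delta$. One of the two choices of $y$ has $y_i=x_i$, which gives the claim. $\square$

The value of $\gamma$ that we can achieve depends on the second difference
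$$\Delta(t,\delta)=V(t-\delta)+V(t+\delta)-2V(t)\ge0.$$
Since $\Pi_\tau(x)$ is affine in $\tau$, the two gaps $V(t\pm\delta)-\Pi_{t\pm\delta}(x)$ sum to $\Delta(t,\delta)+2(V(t)-\Pi_t(x))$. Both gaps are nonnegative. Therefore:
$$x\text{ is }\eta\text{-optimal for }t\ \Longrightarrow\ x\text{ is }(\Delta(t,\delta)+2\eta)\text{-optimal for }t\pm\delta.\tag{4}$$

## 4 Analysis for particular distributions

Throughout, $0<\epsilon\le1/2$. In Sections 4.1 and 4.2 all data are rational and time means bit operations.

### 4.1 Histograms

By Lemma 3, each $G_S$ has an accurate piecewise polynomial approximation with few pieces. We compute these approximations from the leaves up, by adaptive bisection, without ever locating the critical values. Appendix A gives the algorithm and its analysis.

**Theorem 5** *For every multicast tree, all nonnegative edge costs and all histogram distributions, a deterministic algorithm finds prices whose expected profit is within an additive $\epsilon$ of the maximum, in time $\mathrm{poly}(B,\log(1/\epsilon))$.*

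### 4.2 The Uniform Distribution

Let user $i$ be uniform on $[l_i,h_i]$, where $0\le l_i<h_i$, and put $A=\max_i(h_i-l_i)$. The input includes a scale $t\in[1,2]$; the given costs correspond to $t=1$.

Apply Lemma 3 with $P_0=0$ and $P_1=\sum_vc_vQ_{T_v}$, and let $Z$ be the set of critical values. It has at most $2n$ elements. They are the scales at which, in the least optimum, some user moves between accepting always, sometimes and never.

**CERTIFY**$(t,\epsilon)$: For $\delta=1/2,1/4,\dots$

1. Use Theorem 5 to find vectors $x,x^-,x^+$ that are $\delta^2$-optimal for $t,t-\delta,t+\delta$ respectively.
2. Set $\gamma=\delta^2+\max_\pm\bigl(\Pi_{t\pm\delta}(x^\pm)-\Pi_{t\pm\delta}(x)\bigr)$.
3. If $8A\gamma/\delta\le\epsilon^2$, output the prices of $x$ and stop.

**Theorem 6** *For every multicast tree with nonnegative edge costs and uniform utilities:*

*(a) Any output of* **CERTIFY** *is an $\epsilon$-approximation of every optimal price vector for scale $t$.*

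*(b) If $t$ is at distance at least $\rho\in(0,1]$ from $Z$, then* **CERTIFY** *stops in time $\mathrm{poly}(B,\log(1/\epsilon),\log(1/\rho))$.*

*(c) With no assumption on $Z$, one can find in time $\mathrm{poly}(B,\log(1/\epsilon))$ a scale $t\in[1,1+\epsilon]$ and an $\epsilon$-approximation of the optimal prices for that scale.*

This covers the instances of [MSV03, Theorem 5]. There, the fixed point condition puts every optimal price in $[1/2,1)$ at all scales $\tau$ with $\tau(2\kappa-1)<1$. None of these scales is critical, so (b) applies with $t=1$ and $\rho=1-\kappa$.

The dependence on $\rho$ reflects a known obstacle. The *square-root-sum problem* asks whether $\sum_{j\ge1}\sqrt{b_j}>b_0$, for positive integers given in binary. It is not known to be in P; see [Mei26] for recent upper bounds. Hardness of this type is familiar for other fixed point problems [EY09].

**Proposition 7** *Suppose that, for all instances with utilities uniform on user-specific rational intervals, a 1-approximation of some optimal price vector can be found in time $\mathrm{poly}(B)$. Then the square-root-sum problem is in P.*

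Both results are proved in Appendix B.

### 4.3 The Exponential Distribution

Let user $i$ be exponential with mean $\mu_i$. Choose the unit of money so that every $\mu_i\ge1$, and put $M=\sum_i\mu_i$. The input again includes a scale $t\in[1,2]$. As in [MSV03] we count operations on real numbers, here including $\exp$, $\ln$ and square roots.

Lemma 3 does not apply to these distributions. Instead we solve a sequence of menu problems, and use Lemma 4 to shrink the menus around the optimum. The menus are evenly spaced in $\sqrt{1-x_i}$, which makes the running time independent of the size of the costs.

**ZOOM**$(t,\epsilon)$: Set $\xi=0$ and $\gamma_0=\delta_0=1$. For $k=1,2,\dots$, with $\delta_k=2^{-k}$:

1. Set $r=5\gamma_{k-1}/\delta_{k-1}$ and $\eta=\gamma_{k-1}/24$. Cut $[\xi_i-r,\xi_i+r]\cap[0,1]$ into as few equal parts as possible of length at most $\sqrt{\eta/M}$. The menu of user $i$ consists of $1-z^2$ for all endpoints $z$ of these parts.
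2. By Lemma 2, find the best menu value $U(\tau)$ at the scales $\tau=t,\ t\pm\delta_k$. Let $x$ attain $U(t)$.
3. Set $\gamma_k=\delta_k^2+\eta+\max_\pm\bigl(U(t\pm\delta_k)-\Pi_{t\pm\delta_k}(x)\bigr)$.
4. Set $p_i=\mu_i+t\,m_i(x)$ and $\xi_i=e^{-p_i/(2\mu_i)}$. If $8\gamma_k/\delta_k\le\epsilon$, output $p$ and stop.

Step 4 is one Jacobi step of the iteration in [MSV03].

**Theorem 8** *For every multicast tree with nonnegative edge costs and exponential utilities as above:*

*(a) Any output of* **ZOOM** *is an $\epsilon$-approximation of every optimal price vector for scale $t$.*

*(b) If $t$ is drawn from a density bounded by $\phi$ on $[1,2]$, the expected number of operations is $O\bigl(n^2M\sqrt\phi\,\log(\phi M/\epsilon)\bigr)$.*

*(c) If all $\mu_i=1$, $t=1$, and every root path costs at most 1, then* **ZOOM** *always stops within $O(n^3\log(n/\epsilon))$ operations.*

For a common rate $\lambda$, changing the unit of money shows that scaling $\lambda$ is equivalent to scaling the costs. So (b) also applies to fixed costs and a random $\lambda$. Part (c) covers the instances of [MSV03, Theorem 4], with prices measured in units of $1/\lambda$. The proof is in Appendix C.

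## 5 Discussion

For uniform utilities, and more generally for histograms, no assumption on the edge costs is needed to approximate the profit to high precision in polynomial time. The polynomial in Theorem 5 is large, because the algorithm calls a general decision procedure for the reals. A practical version would be of interest.

For exponential utilities, our logarithmic dependence on $1/\epsilon$ needs either the random scale or cheap paths. We leave open whether it can be achieved on every instance. The proof of Lemma 3 does not extend, because the exponential revenue curve has a negative third derivative, so $\psi'$ need not be convex. Our profit guarantees are also additive, and we have not addressed relative error when the optimal profit is very small.

## A Proof of Theorem 5

Besides polynomial-time linear programming, we use two standard facts.

- A first-order sentence over the reals with a fixed number of variables, whose polynomials have rational coefficients and are written densely, can be decided in time polynomial in its length [Ren92].
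- A polynomial $P$ of degree at most $d$ on an interval of length $\ell$ satisfies Markov's inequality $\max|P'|\le(2d^2/\ell)\max|P|$ [Che66].

Take $2d^2+1$ equally spaced *nodes* in the interval, including its ends. Every point is within $\ell/(4d^2)$ of a node. So the second fact implies that $\max|P|$ is at most twice the maximum of $|P|$ over the nodes.

Set
$$E=\frac{\epsilon}{8n},\qquad \eta=30^{-3n}E,\qquad d=\lceil\log_2(C/\eta)\rceil .$$
For a group $S$, let $C_S\le C$ be 1 plus the total cost of the edges not in $S$. Equation (2) and Lemma 1 express $G_S$ on $[0,C_S]$ through its constituent groups on their corresponding intervals.

**Computing the value functions.** Number the groups in order of construction. For the $k$th group $S$ we compute a piecewise polynomial $\tilde G_S$ with
$$|\tilde G_S-G_S|\le30^k\eta\le E\quad\text{on }[0,C_S].$$

If $S$ is a single user, let $g=G_S$. Otherwise let $g$ be the function given by (2) or Lemma 1, with the earlier approximations in place of the exact functions, and with $\sup$ and $\inf$ in place of $\max$ and $\min$. By induction,
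$$|g-G_S|\le\zeta:=2\cdot30^{k-1}\eta .$$
The graph of $g$ has a first-order description with a fixed number of variables. Its length is polynomial in $B$ and in the sizes of the earlier approximations. So we can evaluate $g$ approximately by binary search, and we can carry out the test in step 3 below.

**FIT**$(J)$:

1. At each of the $2d^2+1$ nodes $a_j$ of $J$, find a multiple $y_j$ of $\eta$ within $\zeta$ of $g(a_j)$.
2. By linear programming, look for a polynomial $P$ of degree at most $d$ with $|P(a_j)-y_j|\le3\zeta$ for all $j$.
3. If one is found and $|P-g|\le14\zeta$ throughout $J$, use $P$ on $J$. Otherwise call **FIT** on both halves of $J$.

We call **FIT**$([0,C_S])$, using the left polynomial at shared endpoints. Every accepted piece is within $15\zeta=30^k\eta$ of $G_S$, as required.

**Counting the pieces.** Suppose some polynomial $P^*$ of degree at most $d$ is within $\eta$ of $G_S$ on $J$. We claim that $J$ is not split. Since $\eta\le\zeta$, the polynomial $P^*$ is feasible in step 2. Any feasible $P$ is within $6\zeta$ of $P^*$ at the nodes, hence within $12\zeta$ of it on $J$. So $P$ is within $14\zeta$ of $g$, and it passes step 3.

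Write $J=[a_0,a_0+\ell]$. Such a $P^*$ exists in two cases.

- If $\ell\le\eta$, a constant works, since $G_S$ is 1-Lipschitz. Hence the recursion has depth at most $d$.
- Up to an additive constant, $G_S$ has the form in Lemma 3, with $P_1=Q_S$. Suppose $[a_0,a_0+2\ell]$ contains no critical value. Then $\sum_jg_j(2\ell)^j=G_S(a_0+2\ell)-G_S(a_0)\le2C$. Truncating the series at degree $d$ causes an error of at most $2^{-d-1}\cdot2C\le\eta$ on $J$.

At any one depth, a critical value lies in $[a_0,a_0+2\ell]$ for at most three intervals $J$. So there are at most $6Nd$ splits in total.

The data of each linear program have length $\mathrm{poly}(B,\log(1/\epsilon))$, independently of the coefficients found for earlier groups. The same is therefore true of its solution. Thus all the $\tilde G_S$ are computed in polynomial time.

**Recovering the prices.** Given a group $S$ and a rational $a\in[0,C_S]$, we recursively find a vector that nearly attains $G_S(a)$.

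*Single user.* Round $a$ down to a multiple $a'$ of $\eta$, and maximize $R_i(y)+a'y$ exactly. It suffices to compare the breakpoints and the vertices of the parabolas. The loss is at most $\eta$.

*Added edge.* Recurse with $a+c$. There is no new loss.

*Join.* Let $\tilde f$ be the function $f$ of Lemma 1 computed from the approximations, so that $|\tilde f-f|\le2E$. The set
$$Y=\{q\in[0,1]:\tilde f(q)\ge\tilde G_S(a)-3E\}$$
contains a maximizer of $f$, and every $q\in Y$ has $f(q)\ge G_S(a)-6E$. By bisection with the decision procedure, find a multiple $q\in[0,1]$ of $2^{-d-1}$ within $2^{-d-1}$ of $Y$. Since $f$ is $2C$-Lipschitz, $f(q)\ge G_S(a)-7E$. Recurse on group 2 with parameter $aq$, obtaining $y$. Then recurse on group 1 with parameter $aQ_2(y)$. By Lemma 1, the join adds at most $7E$ to the losses of the two calls.

Start from the last group with $a=0$. The total loss is at most $7E(n-1)+n\eta\le\epsilon$.

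Because of the rounding at single users, each output coordinate has polynomial length, independently of the parameter passed down. Each parameter arises from at most $3n$ steps. A step adds an edge cost, or multiplies by $q$ or by a product of at most $n$ output coordinates. So all numbers have polynomial length. Finally, convert the resulting $x$ into prices as in Section 2. $\square$ (Theorem 5)

## B Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6.** (a) By step 2, $x$ is $\gamma$-optimal for both $t-\delta$ and $t+\delta$. Lemma 4(b) gives $|p_i-p_i^*|^2\le8A\gamma/\delta\le\epsilon^2$.

(b) By (4), $\gamma\le\Delta(t,\delta)+3\delta^2$. The function $V$ differs by a linear term from the function $G$ of Lemma 3 used to define $Z$. On $[t-\rho/2,t+\rho/2]$, that lemma shows that $G'$ is convex. It takes values in $[0,C]$, so its slope is at most $4C/\rho$ on $[t-\rho/4,t+\rho/4]$. For $\delta\le\rho/4$ we get
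$$\Delta(t,\delta)\le\delta\bigl(G'(t+\delta)-G'(t-\delta)\bigr)\le8C\delta^2/\rho .$$
Thus $\gamma/\delta\le(8C/\rho+3)\delta$. The procedure stops after $O(B+\log(1/(\rho\epsilon)))$ rounds, and each round takes polynomial time.

(c) Consider the $2n+1$ scales $1+j\epsilon/(2n)$, for $0\le j\le2n$. Since $|Z|\le2n$, one of them is at distance at least $\epsilon/(4n)$ from $Z$. Run **CERTIFY** on all of them in parallel and return the first output. $\square$ (Theorem 6)

**Proof of Proposition 7.** Put $\sigma=\sum_{j\ge1}\sqrt{b_j}$. If every radicand is a perfect square, decide directly. Otherwise $\sigma$ is irrational, so $\sigma\ne b_0$. For $j\ge1$ let
$$D=1+\max_{i\ge1}b_i,\qquad r_j=\sqrt{b_j}/D,\qquad g_j=1-r_j^2,\qquad h_j=\frac{g_j^2D}{2r_j^2}.$$
The numbers $g_j$ and $h_j$ are rational.

Gadget $j$ consists of an edge of cost $h_jg_j$ leading to three users, uniform on $[0,h_j]$ and joined by free edges. Replacing their rejection probabilities by their mean does not lower the profit, by concavity and the AM–GM inequality. So the gadget's maximum profit is the maximum of $h_j(3y-3y^2+g_jy^3-g_j)$ on $[0,1]$. This is attained at $y=1/(1+r_j)$ and equals
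$$h_j\Bigl(r_j^2-\frac{r_j^2(1+r_j^2)}{g_j^2}\Bigr)+\sqrt{b_j}.$$
Let $W\ge0$ be the sum of these maxima. Then $W-\sigma$ is a rational number computable in polynomial time.

Put $H=2\max_jh_j+\sum_{j\ge1}b_j+4$ and $c=H+W-\sigma+b_0>0$. Join the root to user 1 by an edge of cost $c$. Attach all gadgets to user 1, and attach user 2 to user 1 by a free edge. Users 1 and 2 are uniform on $[H/2,H]$.

Let $y$ be the vector of rejection probabilities in the gadgets, $Q=\prod_iy_i$, and $\Pi'(y)\le W$ the total gadget profit. The profit of the whole instance is
$$H-c+\Pi'(y)-\tfrac H2(x_1^2+x_2^2)+cQx_1x_2 .$$
The values $0$ and $H-c+W=\sigma-b_0$ are both attainable. There are two cases.

- If $cQ<H$, the profit is at most $\sigma-b_0$, with equality only if $x_1=x_2=0$.
- If $cQ\ge H$, the profit is at most $\Pi'(y)-c(1-Q)$. Moreover,
$$\Pi'(y)\le\tfrac H2\sum_i(1-y_i)\le\tfrac H2\cdot\frac{1-Q}{Q}\le\tfrac c2(1-Q).$$
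So the profit is at most $-c(1-Q)/2\le0$.

If $\sigma>b_0$, every optimum falls in the first case and has $p_1=H/2$.

If $\sigma<b_0$, every optimum falls in the second case and has $Q=1$. Its profit is then at most $(H-c)(1-x_1x_2)$, and $c>H$. So $x_1=1$ and $p_1=H$.

Since $H/2>2$, a 1-approximation of $p_1$ distinguishes the two outcomes. $\square$ (Proposition 7)

## C Proof of Theorem 8

For the analysis, let the loop run forever, ignoring the stopping rule. Note that $\gamma_k\ge\delta_k^2$. Note also that every optimum has $p_i^*\ge\mu_i$, so $x_i^*\ge1-1/e>1/2$.

**Correctness.** We prove the following invariant by induction.

> At the start of round $k$, every optimum $x^*$ for every scale $\tau\in[t-\delta_k,t+\delta_k]$ satisfies $|\sqrt{1-x_i^*}-\xi_i|\le5\gamma_{k-1}/\delta_{k-1}$ for all $i$.

It is trivial for $k=1$. Assume it for round $k$ and take such an $x^*$. Independently for each $i$, round $s=1-x_i^*>0$ to a random $S$ with mean $s$. Here $S$ is supported on two values $z^2\le s\le z'^2$, where $z,z'$ are adjacent endpoints from step 1.

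Since $K$ is multilinear, its expectation is unchanged. The revenue of user $i$ is $-\mu_is\ln s$, so its expected loss is $\mu_i$ times
$$\mathbb E\Bigl[S\ln\frac Ss\Bigr]\le\frac{\operatorname{Var}S}{s}=z^2+z'^2-s-\frac{z^2z'^2}{s}\le(z'-z)^2\le\frac\eta M .$$
Summing over users gives $V(\tau)-\eta\le U(\tau)\le V(\tau)$.

By step 3, $x$ is therefore $\gamma_k$-optimal for $t\pm\delta_k$. Since $V(\tau)-\Pi_\tau(x)$ is convex in $\tau$, it is $\gamma_k$-optimal at every scale in between.

Now let $x^*$ be optimal for a scale $\tau$ with $|\tau-t|\le\delta_k/2$. Lemma 4(a), applied at $\tau$ with step $\delta_k/2$, gives
$$|m_i(x)-m_i(x^*)|\le4\gamma_k/\delta_k.\tag{5}$$
For $\tau=t\le2$ this yields $|p_i-p_i^*|\le8\gamma_k/\delta_k$, which proves (a).

For general $\tau$, compare
$$\sqrt{1-x_i^*}=\exp\Bigl(-\frac12-\frac{\tau\,m_i(x^*)}{2\mu_i}\Bigr)\qquad\text{with}\qquad\xi_i=\exp\Bigl(-\frac12-\frac{t\,m_i(x)}{2\mu_i}\Bigr).$$
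Replacing $\tau$ by $t$ changes the first expression by at most $|\tau-t|\le\gamma_k/\delta_k$. This is because $ye^{-\tau y}\le1$ for all $y\ge0$ and $\tau\ge1/2$. Replacing $m_i(x^*)$ by $m_i(x)$ then changes it by at most $4\gamma_k/\delta_k$, by (5) and $t/(2\mu_i)\le1$. This proves the invariant for round $k+1$.

**Cost of a round.** Put $\theta_k=\gamma_k/\delta_k^2\ge1$. Each menu in round $k+1$ has $O(\sqrt{M\theta_k})$ entries. By Lemma 2, that round costs $O(n^2\sqrt{M\theta_k})$ operations. For $k\ge1$, the actual algorithm runs it only if $\theta_k>2^k\epsilon/8$.

The vector $x$ of round $k$ is $\eta$-optimal for $t$. So (4) gives $\gamma_k\le\delta_k^2+\Delta(t,\delta_k)+3\eta$, that is,
$$\theta_k\le1+\frac{\Delta(t,\delta_k)}{\delta_k^2}+\frac{\theta_{k-1}}2 .\tag{6}$$

**Proof of (b).** Let $x^*$ be optimal for $\tau\ge1/2$. Since $V\ge0$ and $R_i\le\mu_i/e$, we have $K(x^*)\le2M/e\le M$. As $-K(x^*)$ is a subgradient of $V$ at $\tau$, the slopes of $V$ on $[1/2,\infty)$ lie in $[-M,0]$.

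For $\delta\le1/2$ and $y\ge1$, put $D(y)=V(y)-V(y-\delta)\in[-M\delta,0]$. Then $\Delta(t,\delta)=D(t+\delta)-D(t)$, and so
$$\int_1^2\Delta(t,\delta)\,dt=\int_2^{2+\delta}D-\int_1^{1+\delta}D\le M\delta^2 .$$
Since $\Delta\ge0$, it follows that $\mathbb E\,\Delta(t,\delta_k)\le\phi M\delta_k^2$. As $\phi M\ge1$, induction on (6) gives $\mathbb E\,\theta_k\le\Theta:=4\phi M$ for all $k$. Hence
$$\mathbb E\Bigl[\sqrt{\theta_k}\cdot\mathbf 1\{\theta_k>2^k\epsilon/8\}\Bigr]\le\min\Bigl\{\sqrt\Theta,\ \frac{\Theta}{\sqrt{2^k\epsilon/8}}\Bigr\}.$$
The sum of these bounds over $k$ is $O(\sqrt\Theta\log(\Theta/\epsilon))$. Multiplying by $O(n^2\sqrt M)$ proves (b).

**Proof of (c).** View $m_i$ as a function of the prices on $[1,\infty)^n$. Then $m_i\le1$, and
$$\sum_j\Bigl|\frac{\partial m_i}{\partial p_j}\Bigr|=\sum_{v:\,i\in T_v}c_v\Pr[\text{exactly one user of }T_v\setminus\{i\}\text{ accepts}]\le\frac12 .$$
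The last step holds because each user accepts with probability below $1/2$, so an odd number accept with probability at most $1/2$.

Let $p,p'$ be optimal for scales $\tau,\tau'\in[1/2,3/2]$. The fixed point condition gives
$$\|p-p'\|_\infty\le|\tau-\tau'|+\tfrac34\|p-p'\|_\infty,$$
so $\|p-p'\|_\infty\le4|\tau-\tau'|$. Since $|\partial K/\partial p_i|\le1$, the values of $K$ at these optima differ by at most $4n|\tau-\tau'|$.

These values are negatives of subgradients of $V$, so $\Delta(1,\delta)\le8n\delta^2$. By (6), $\theta_k=O(n)$ for all $k$. The algorithm therefore stops after $O(\log(n/\epsilon))$ rounds, each costing $O(n^3)$ operations. $\square$ (Theorem 8)
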